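\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\cA}{\mathcal A}
\newcommand{\cT}{\mathcal T}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\cJ}{\mathcal J}
\newcommand{\one}{\mathbf 1}
\newcommand{\Vsep}{V^{\mathrm{sep}}}
\title{The optimal number of messages in Bayesian Persuasion with private types}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study how many public messages are needed in the Bayesian Persuasion model of Duboscq and de Gournay, where $L$ receivers have independent private types and their ties are broken jointly in favor of the sender. Suppose that each receiver has $k\ge2$ actions and $n\ge2$ types, and that the finite state space is unrestricted. The known upper bound has logarithm $Ln^L\log k$. For fixed $k\ne n$ and $L\to\infty$, we prove that the logarithm of the worst-case number of messages is asymptotic to $\gamma(k,n)\,L\min(k,n)^L$, with an explicit constant $\gamma(k,n)>0$. For $k=n$, it is of order $k^L$. The lower bounds hold on open sets of instances. Under the assumption that those authors use to prove the convergence of their regularization, the worst-case number drops to exactly $k^{nL}$. This assumption cannot be replaced by genericity. With two actions, two types and many receivers, there are open sets of instances where the optimal value is close to $1$, while the regularized value stays close to $0$ as the regularization vanishes.
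\end{abstract}
\newpage
\tableofcontents

\section{Introduction}

In the model of Kamenica and Gentzkow \cite{KG}, a sender never needs more messages than the receiver has actions, however many states there are. This revelation principle is what turns persuasion into a finite linear program. Duboscq and de Gournay \cite{DG} extend it to several receivers with private types, who hear the same message and resolve their indifferences jointly in the sender's favor. With $A$ action profiles and $T$ type profiles, their Theorem~1 shows that $A^T$ messages suffice, and that this is sharp when $T=1$. For general types the situation is unclear. The number $A^T$ is doubly exponential in the number of receivers, whereas the proof in \cite{DG} ends with the singly exponential count $\prod_\ell A_\ell^{T_\ell}$, where receiver $\ell$ has $A_\ell$ actions and $T_\ell$ types.

The smaller count corresponds to recommending one action to each type of each receiver. This is the usual form of a direct signal; see \cite{CMCG} for private messages, binary actions and a monotone sender. The loss caused by a shortage of messages is studied in \cite{AT,DKQ,GHHS}, and the failure of direct recommendations for an imperfectly rational receiver in \cite{FHT,YZ}. For one receiver with one type, the tie-breaking rule is generically irrelevant to the value \cite{LRS}. We know of no earlier doubly exponential lower bound in the model of \cite{DG}.

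In this work, we find how far the bound $A^T$ can be improved. Let $M^\star$ be the worst-case number of messages, with no restriction on the finite number of states. If each of the $L$ receivers has $k\ge2$ actions and $n\ge2$ types, then, for fixed $k,n$ and $L\to\infty$,
\begin{equation}\label{eq:intro}
\log M^\star=\begin{cases}(\gamma(k,n)+o(1))\,L\min(k,n)^L&\text{if }k\ne n,\\ \Theta(k^L)&\text{if }k=n.\end{cases}
\end{equation}
The constant $\gamma(k,n)>0$ is given in \eqref{eq:gamma}. Thus the singly exponential count is not valid in general, and $\log A^T$ has the right order only when $k>n$. The lower bounds survive perturbations of all the data, because the sender can create the ties that she needs. The same mechanism produces open sets of instances on which the regularization of \cite{DG} does not converge to the original value.

The proof reduces $M^\star$ to a count of choice functions on products of sets. These are the vertices of a Minkowski sum of simplices, also called a hypergraphic polytope \cite{Po,BBM}. Our upper bound on their number combines a dimension count in the style of \cite{CLP,EG} with an elementary form of the container method \cite{BMS,ST}, which we derive from a theorem of Erd\H os \cite{Er}.

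Section~\ref{sec:setting} recalls the model and Section~\ref{sec:results} states the results. Section~\ref{sec:examples} illustrates them, and Section~\ref{sec:conclusion} lists what remains open. The proofs are gathered in Section~\ref{sec:proofs}.

\section{Setting of the problem}\label{sec:setting}

\subsection{Notations and preliminaries}
We write $[p]=\{1,\dots,p\}$, and $\log$ is the natural logarithm. An \emph{order} is always a strict total order. A \emph{box} in a finite product $X=\prod_\ell X_\ell$ is a product $J=\prod_\ell J_\ell$ of nonempty sets $J_\ell\subset X_\ell$. Given an order on $X$, a point $x$ \emph{tops} $J$ if $x=\max J$.

\subsection{Agents and variables}
Receiver $\ell\in[L]$ has a set of actions $\cA_\ell$ of size $A_\ell$ and a set of types $\cT_\ell$ of size $T_\ell$. These sets constitute the \emph{format}. We put
\[
\cA=\prod_\ell\cA_\ell,\quad \cT=\prod_\ell\cT_\ell,\quad A=|\cA|,\quad T=|\cT|,\quad d=\sum_\ell A_\ell T_\ell .
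\]
An \emph{instance} of this format consists of:
\begin{itemize}
\item a finite set of states $\cS$ with a common prior $\mu$;
\item a distribution $\eta=\bigotimes_\ell\eta_\ell$ of the types, which are independent of the state;
\item a utility $u_{\ell,\tau}:\cS\times\cA_\ell\to\mathbb R$ for each receiver $\ell$ and each type $\tau\in\cT_\ell$;
\item a utility $v:\cS\times\cA\to[0,1]$ for the sender.
\end{itemize}
An \emph{open set of instances} is a set of data $(\mu,(\eta_\ell),u,v)$, for a fixed $\cS$, that is open in the Euclidean topology of this parameter space.

\subsection{The receivers' problem}
For $\nu\in\mathbb R_+^{\cS}$, let $u_{\ell,\tau}(\nu,a)=\sum_s\nu(s)u_{\ell,\tau}(s,a)$, and define $v(\nu,a)$ likewise. The admissible actions and profiles are
\[
\cA^\star_{\ell,\tau}(\nu)=\operatorname*{argmax}_{a\in\cA_\ell}u_{\ell,\tau}(\nu,a),\qquad \cA_t^\star(\nu)=\prod_\ell\cA^\star_{\ell,t_\ell}(\nu).
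\]
As in \cite[Section 2.3]{DG}, receivers with type profile $t$ and belief $\nu$ play a profile $a_t^\star(\nu)$ that maximizes $v(\nu,\cdot)$ over $\cA_t^\star(\nu)$. The way one receiver breaks a tie may therefore depend on the types of the others.

A \emph{plan} is a map $c:\cT\to\cA$. It is \emph{admissible} at $\nu$ if $c(t)\in\cA^\star_t(\nu)$ for all $t$. In particular, every plan is admissible at $\nu=0$. A plan is \emph{separable} if $c(t)_\ell$ depends only on $t_\ell$. There are $\prod_\ell A_\ell^{T_\ell}$ separable plans.

\subsection{The sender's problem}
We describe a signal $\pi$ with $M$ messages by its unnormalized posteriors $\nu_m(s)=\mu(s)\pi(m|s)$. Let $w(\nu,c)=\sum_t\eta(t)v(\nu,c(t))$, and write $w(s,c)$ when $\nu$ is the Dirac mass at $s$. The best value with $M$ messages is
\begin{equation}\label{eq:VM}
V_M=\max\Big\{\sum_{m=1}^Mw(\nu_m,c_m):\ \nu_m\ge0,\ \sum_m\nu_m=\mu,\ c_m\text{ admissible at }\nu_m\Big\},
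\end{equation}
with $V_0=-\infty$. The optimal value is $V=\sup_MV_M$. We define $\Vsep$ in the same way, allowing only separable plans.

Two messages with the same plan can be \emph{merged}: a plan admissible at $\nu$ and at $\nu'$ is admissible at $\nu+\nu'$, and $w$ is linear in $\nu$. Hence $V=V_{A^T}$, and $\Vsep$ is attained with $\prod_\ell A_\ell^{T_\ell}$ messages. The variables in \eqref{eq:VM} lie in a compact set, the objective is continuous, and the constraints are closed jointly in the variables and the instance. It follows that $V_M$ and $\Vsep$ are upper semicontinuous functions of the instance.

We attach two numbers $M^\circ\le M^\star$ to a format.
\begin{itemize}
\item $M^\star$ is the least $M$ such that $V_M=V$ for every instance.
\item $M^\circ$ is the largest $M$ such that $V_{M-1}<V$ on some nonempty open set of instances.
\end{itemize}

\subsection{The regularized problem}
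Fix distributions $\lambda_\ell$ with full support on $\cA_\ell$, and let $\varepsilon>0$. Under the Kullback--Leibler regularization of \cite{DG}, the receivers randomize independently. At the posterior $\nu$, receiver $\ell$ of type $\tau$ plays $a$ with probability proportional to
\begin{equation}\label{eq:logit}
\lambda_\ell(a)\exp\big(u_{\ell,\tau}(\nu,a)/\varepsilon\big).
\end{equation}
Let $V^\varepsilon$ be the sender's optimal value. By Carath\'eodory's theorem, it is attained with at most $|\cS|+1$ messages. It is proved in \cite[Corollary 3]{DG} that $V^\varepsilon\to V$ as $\varepsilon\to0$ under the following hypothesis.

\begin{assumption}[\cite{DG}]\label{asm}
For each belief $\nu$, there is a belief $\tilde\nu$, supported in the support of $\mu$, such that $\cA_t^\star(\tilde\nu)=\{a_t^\star(\nu)\}$ for all $t\in\cT$.
\end{assumption}

\section{Main results}\label{sec:results}

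\subsection{On the reduction to a counting problem}
A \emph{menu system} $B$ assigns a nonempty set $B_{\ell,\tau}\subset\cA_\ell$ to each type of each receiver. It defines the boxes $B_t=\prod_\ell B_{\ell,t_\ell}$. An instance is \emph{flat} with menus $B$ if $u_{\ell,\tau}(s,\cdot)$ is the indicator of $B_{\ell,\tau}$ in every state $s$. Flat instances have ties built into them. Our first lemma transfers their behavior to an open set.

\begin{lemma}\label{lem:open}
Consider a flat instance with values $V$, $V_M$ and $\Vsep$, where $M\ge1$, and let $\delta>0$. There is a nonempty open set of instances of the same format, with $2d$ additional states, whose values satisfy
\[
\tilde V>V-\delta,\qquad \tilde V_M<V_M+\delta,\qquad \tilde V^{\mathrm{sep}}<\Vsep+\delta .
\]
\end{lemma}

Let $\cC(B)$ be the set of plans $t\mapsto\max B_t$ obtained as the order on $\cA$ varies, and let
\[
N=\max_B|\cC(B)|.
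\]

\begin{lemma}\label{lem:reduction}
For every format, $N\le M^\circ\le M^\star\le2^dN$.
\end{lemma}

To estimate $N$, we start from a known fact. It underlies the description of the vertices of hypergraphic polytopes \cite{Po,BBM}, and its last assertion is a classical bound on acyclic orientations in the case of graphs (see \cite{KS}).

\begin{lemma}\label{lem:score}
Let $E_1,\dots,E_n$ be nonempty subsets of a finite set $X$. As the order on $X$ varies, the list $(\max E_i)_{i\in[n]}$ is determined by the number of times each point appears in it. Hence there are at most
\[
\binom{n+|X|-1}{n}\le\big(e(1+n/|X|)\big)^{|X|}
\]
such lists, and also at most $\prod_{x\in X}(1+\#\{i:x\in E_i\})$.
\end{lemma}

\subsection{On the number of messages}
These lemmas give a first replacement for $A^T$, which settles the order of $\log M^\star$ when actions and types are equally numerous.

\begin{theorem}\label{thm:binomial}
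For every format, $M^\star\le2^d\binom{A+T-1}{T}$. If $A_\ell=T_\ell$ for all $\ell$, then
\[
2^{A-1}\le M^\circ\le M^\star\le2^d4^A .
\]
\end{theorem}

For the general case, consider a receiver with $k$ actions and $n$ types. Put $p=\min(k,n)$, $q=\max(k,n)$ and, for $i\in[p]$,
\[
\kappa(i)=\begin{cases}k&\text{if }k\ge n,\\ i&\text{if }k<n.\end{cases}
\]
We define
\begin{equation}\label{eq:gamma}
\gamma(k,n)=\frac1p\max\Big\{\sum_{i=1}^p\log b_i:\ b_i\in[\kappa(i)],\ \sum_{i=1}^pb_i\le q\Big\}.
\end{equation}
For $k,n\ge2$, this number is positive exactly when $k\ne n$. Finally, let
\[
K=\prod_\ell\min(A_\ell,T_\ell),\qquad\Gamma=\sum_\ell\gamma(A_\ell,T_\ell).
\]
The following theorem is our main result. The receivers need not have the same numbers of actions or types.

\begin{theorem}\label{thm:main}
Fix $D\ge2$. As $L\to\infty$, uniformly over the formats with $2\le A_\ell,T_\ell\le D$ for all $\ell$,
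\[
\log M^\circ=K\big(\Gamma+o(L)\big)\qquad\text{and}\qquad\log M^\star=K\big(\Gamma+o(L)\big).
\]
\end{theorem}

Theorems \ref{thm:binomial} and \ref{thm:main} together give \eqref{eq:intro}.

\begin{remark}
The lower bounds use many states and a state-dependent utility $v$. Both features are necessary. Indeed, $|\cS|+1$ messages always suffice by Carath\'eodory's theorem. If $v$ does not depend on the state, one order on $\cA$ serves for all posteriors, and the proof of Lemma~\ref{lem:reduction} shows that $2^d$ messages suffice.
\end{remark}

\subsection{On the regularization}
Under Assumption~\ref{asm}, the smaller count of \cite{DG} is correct and sharp.

\begin{theorem}\label{thm:assumption}
For every format, the least $M$ such that $V_M=V$ for all instances satisfying Assumption~\ref{asm} is $\prod_\ell A_\ell^{T_\ell}$. For a single receiver, $M^\star=A^T$.
\end{theorem}

An example in \cite[Section 4.1.1]{DG} shows that $V^\varepsilon$ may fail to converge to $V$ without Assumption~\ref{asm}. It relies on an exact equality between two utilities. With several receivers and private types, the failure can be stable under perturbation and can concern almost all of the value. On the same instances, even a poor approximation of $V$ takes doubly exponentially many messages.

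\begin{theorem}\label{thm:gap}
For each $\delta\in(0,1)$, there is an integer $j$ with the following property. If $L\ge2j$ and $A_\ell=T_\ell=2$ for all $\ell$, there is a nonempty open set of instances on which
\[
V>1-\delta,\qquad \limsup_{\varepsilon\to0}V^\varepsilon<\delta,\qquad V_M<\delta\ \text{ for all }M\le2^{2^{L-j}}.
\]
\end{theorem}

\section{Examples}\label{sec:examples}

\subsection{Three receivers}
Take three receivers, each with two actions and two types. There are $4^3=64$ separable plans. By Theorem~\ref{thm:binomial}, there is an open set of instances on which every optimal signal has at least $2^7=128$ messages. So the count $\prod_\ell A_\ell^{T_\ell}$ already fails in this format.

\subsection{Binary actions}
Let each receiver have two actions and a fixed number $n\ge3$ of types. Then $\gamma(2,n)=\frac12\log2$ and
\[
M^\star=2^{(1/2+o(1))L2^L}=(A!)^{1/2+o(1)},\qquad\text{whereas}\qquad A^T=2^{Ln^L}.
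\]
In the worst case, a message thus takes half as many bits as a complete ranking of the action profiles.

The factor $1/2$ is easy to see here. The boxes are subcubes of $\{0,1\}^L$. A point $a$ that beats $h(a)$ of its $L$ neighbors tops between $1$ and $2^{h(a)}$ subcubes, and $\sum_ah(a)=L2^{L-1}$. Lemma~\ref{lem:score} gives $N\le(L+1)^{2^L}2^{L2^{L-1}}$.

For the idea of the lower bound, rank the points by the distance between their Hamming weight and $3L/8$, the farthest being the best. A point $x$ of weight $L/2$ is tied with the roughly $2^{L/2}$ points $y\le x$ of weight $L/4$. The subcube between $y$ and $x$ reveals how their tie is broken. Breaking these ties therefore stores about $L/2$ bits at $x$.

\subsection{Some values of the constant}
The table gives $\gamma(k,n)$ for small formats.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|cccccc}
 &n=2&n=3&n=4&n=5&n=6&n=7\\\hline
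k=2&0&\frac12\log2&\frac12\log2&\frac12\log2&\frac12\log2&\frac12\log2\\
k=3&\frac12\log2&0&\frac13\log2&\frac13\log4&\frac13\log6&\frac13\log6\\
k=4&\log2&\frac13\log2&0&\frac14\log2&\frac14\log4&\frac14\log8
\end{array}
\]
Once $n\ge k(k+1)/2$, further types do not change the constant, which equals $\frac1k\log k!$. The binomial bound of Theorem~\ref{thm:binomial} would give the constant $\log(q/p)$. This is sharp when $n$ divides $k$, and strictly too large otherwise.

\section{Conclusion}\label{sec:conclusion}
With joint tie-breaking, the worst-case number of messages is doubly exponential in the number of receivers as soon as each has at least two actions and two types. For fixed $k\ne n$, we have found its logarithm to first order. The excess over the separable count comes from plans in which a receiver's action depends on the types of the others. Regularized receivers cannot follow such plans, which explains Theorem~\ref{thm:gap}.

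Two questions remain. For $k=n$, our bounds only place $k^{-L}\log M^\star$ between $\log2-o(1)$ and $\log4+o(1)$. In Theorem~\ref{thm:main}, the proof gives an error $O(\sqrt L)$ in the lower bound, but only $o(L)$ in the upper bound.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:open}}
View the receivers' utilities in a state $s$ as a vector $u(s)\in\mathbb R^d$. In the flat instance, $u(s)=u^0$ does not depend on $s$. All beliefs have the same admissible plans, so $V=\sum_{s}\mu(s)w(s,c_s)$, where $c_s$ is a best admissible plan in state $s$.

Let $\mathcal Z$ be the set of the $2d$ signed coordinate vectors of $\mathbb R^d$. Add one state for each $z\in\mathcal Z$, with prior zero, $u(z)=u^0+z$ and $v(z,\cdot)=0$. This does not change the values. By upper semicontinuity, the extended instance has an open neighborhood $U$ on which the two required upper bounds hold. We shrink $U$ so that its instances also satisfy
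\[
\sum_{s\in\cS}\tilde\mu(s)\tilde w(s,c_s)>V-\delta\qquad\text{and}\qquad\|\tilde u(z)-u^0-z\|_1<\tfrac12\quad(z\in\mathcal Z).
\]
For $\zeta>0$, let $U_\zeta\subset U$ be defined by
\[
\tilde\mu(z)>\zeta\quad(z\in\mathcal Z),\qquad\|\tilde u(s)-u^0\|_1<\zeta/2\quad(s\in\cS).
\]
This set is open. It is nonempty for small $\zeta$, as one sees by perturbing the prior alone.

Fix an instance in $U_\zeta$. For every $y\in\mathbb R^d$, we have $\max_z\langle y,\tilde u(z)-u^0\rangle\ge\|y\|_\infty/2$. Hence the convex hull of the vectors $\tilde u(z)-u^0$ contains the $\ell^1$-ball of radius $1/2$. For each $s\in\cS$, there is thus a probability vector $\rho_s$ on $\mathcal Z$ such that
\[
\tilde u(s)-u^0+\zeta\sum_z\rho_s(z)\big(\tilde u(z)-u^0\big)=0 .
\]
Let $\nu_s$ put mass $\tilde\mu(s)$ on $s$ and mass $\zeta\tilde\mu(s)\rho_s(z)$ on each $z$. If $\nu_s\ne0$, the expected utility vector at this posterior is exactly $u^0$. So $c_s$ is admissible at $\nu_s$. These messages use a mass at most $\zeta$ of each new state, and we assign the remaining mass to one more message. Since $\tilde v\ge0$, the value of this signal is at least $\sum_{s\in\cS}\tilde\mu(s)\tilde w(s,c_s)>V-\delta$.

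\subsection{Proof of Lemma \ref{lem:reduction}}
Take an optimal signal. For each message $m$, the admissible sets at $\nu_m$ form a menu system $B$. Choose an order on $\cA$ along which $v(\nu_m,\cdot)$ is nondecreasing. The resulting plan of $\cC(B)$ is a best admissible plan at $\nu_m$. There are at most $2^d$ menu systems, so at most $2^dN$ messages remain after merging.

Conversely, assume $N\ge2$ and let $|\cC(B)|=N$. Consider the flat instance with menus $B$, states $\cS=\cC(B)$, and uniform $\mu$ and $\eta$. For each $s\in\cC(B)$, let $v(s,\cdot)$ be strictly increasing along an order that produces the plan $s$. Among the plans $c$ with $c(t)\in B_t$ for all $t$, the unique maximizer of $w(s,c)$ is $c=s$. With $N-1$ messages, some state is not among the plans used. Its contribution is then strictly smaller than under full revelation, and no state contributes more. Hence $V_{N-1}<V$. Lemma~\ref{lem:open}, with $\delta=(V-V_{N-1})/2$, gives $M^\circ\ge N$.

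\subsection{Proof of Lemma \ref{lem:score}}
Let two orders give lists $(x_i)$ and $(x_i')$ with the same multiplicities, and let $\rho$ be the rank function of the first order. Then $\rho(x_i')\le\rho(x_i)$ for each $i$, and the two sides have the same sum. Hence $x_i=x_i'$ for all $i$. The bounds follow by counting the possible vectors of multiplicities.

\subsection{Proof of Theorem \ref{thm:binomial}}
Lemma~\ref{lem:score}, applied to the $T$ boxes $B_t\subset\cA$, gives $N\le\binom{A+T-1}{T}$. This is at most $4^A$ when $A=T$.

Now let $\cA_\ell=\cT_\ell=[A_\ell]$ and $B_{\ell,\tau}=[\tau]$. Choose any set $F\subset\cA$ containing $(1,\dots,1)$. Place $F$ above its complement, and order $F$ by nondecreasing sum of coordinates. If $t\in F$, then $t$ tops $B_t$, since it has a strictly larger sum than the other points of $B_t$. If $t\notin F$, then $t$ is beaten by $(1,\dots,1)\in B_t$. So $F$ is the set of fixed points of the plan, and $N\ge2^{A-1}$. We conclude by Lemma~\ref{lem:reduction}.

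\subsection{Proof of Theorem \ref{thm:main}}
We have $d\le D^2L$ and $K\ge2^L$. By Lemma~\ref{lem:reduction}, it is enough to prove that $\log N=K(\Gamma+o(L))$. Split the receivers into
\[
P=\{\ell:A_\ell\ge T_\ell\}\qquad\text{and}\qquad Q=\{\ell:A_\ell<T_\ell\}.
\]
A subscript $P$ or $Q$ refers to the format restricted to that group, an empty product being a single point. Thus $K=T_PA_Q$ and $\Gamma=\Gamma_P+\Gamma_Q$. We write $p_\ell,q_\ell,\kappa_\ell,\gamma_\ell$ for the quantities in \eqref{eq:gamma} attached to receiver $\ell$.

\subsubsection{Lower bound}
For each $\ell$, fix a maximizer $(b_{\ell,i})_{i\in[p_\ell]}$ in \eqref{eq:gamma}.

\paragraph{The group $Q$.}
For $\ell\in Q$, identify $\cA_\ell$ with $[p_\ell]$. Take as menus the intervals
\[
\{i-h,\dots,i\},\qquad i\in[p_\ell],\quad0\le h<b_{\ell,i}.
\]
They lie in $\cA_\ell$ because $b_{\ell,i}\le i$, and there are at most $T_\ell$ of them. Any remaining types repeat a menu. Note that every singleton is a menu.

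For $x\in\cA_Q$, put
\[
|x|=\sum_{\ell\in Q}x_\ell,\qquad\Pi(x)=\prod_{\ell\in Q}b_{\ell,x_\ell},\qquad Z(x)=\sum_{\ell\in Q}(b_{\ell,x_\ell}-1).
\]
Let $\omega_x(j)$ be the number of integer vectors $h$ with $0\le h_\ell<b_{\ell,x_\ell}$ and $\sum_\ell h_\ell=j$. We claim that
\begin{equation}\label{eq:omega}
\log\omega_x(j)\ge\log\Pi(x)-\log(Z(x)+1)-|2j-Z(x)|\qquad(0\le j\le Z(x)).
\end{equation}
This is clear if $Z=Z(x)$ is zero. Otherwise, $\omega_x$ is a convolution of indicators of intervals, so it is symmetric and log-concave on $\{0,\dots,Z\}$, with $\omega_x(0)=1$. Its maximum $\omega^*$ is attained at $\lfloor Z/2\rfloor$. It satisfies $\omega^*\ge\Pi(x)/(Z+1)$ and $\log\omega^*\le\log\Pi(x)\le Z$. For $j\le Z/2$, concavity gives
\[
\log\omega_x(j)\ge\frac{2j}Z\log\omega^*\ge\log\omega^*-(Z-2j),
\]
and \eqref{eq:omega} follows by symmetry.

Fix an integer $\sigma$ and let $j(x)=2|x|-\sigma$. If $j(x)>0$, the \emph{partners} of $x$ are the points $x-h$, where $h$ is one of the vectors counted by $\omega_x(j(x))$. If $j(x)\le0$, then $x$ has no partners. Let $n_x$ be the number of partners of $x$. A partner $y$ satisfies $j(y)=-j(x)$. The box $\prod_\ell\{y_\ell,\dots,x_\ell\}$ is one of the boxes $B_t$, and each of its points $z\ne x,y$ satisfies $|j(z)|<j(x)$.

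Consider the orders along which $|j|$ is nondecreasing. The top of the above box is then $x$ or $y$. Hence the plan determines how many of its partners each $x$ beats. These numbers can be prescribed independently in $\{0,\dots,n_x\}$. Indeed, within each positive level of $|j|$, first order the points with $j<0$, and then insert each point with $j>0$ in a suitable gap of that list. Therefore $|\cC(B_Q)|\ge\prod_x(1+n_x)$.

The right-hand side of \eqref{eq:omega} is nonpositive when $j\le0$ or $j>Z(x)$. So, for every $x$,
\[
\log(1+n_x)\ge\log\Pi(x)-\log(DL)-\big|4|x|-Z(x)-2\sigma\big| .
\]
For uniform $x$, the mean of $\log\Pi(x)$ is $\Gamma_Q$. The quantity $4|x|-Z(x)$ is a sum of at most $L$ independent variables in $[0,4D]$, so its standard deviation is at most $2D\sqrt L$. Choosing $2\sigma$ within distance $1$ of its mean, we obtain
\begin{equation}\label{eq:lowQ}
\log|\cC(B_Q)|\ge A_Q\big(\Gamma_Q-\log(DL)-2D\sqrt L-1\big).
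\end{equation}

\paragraph{Adding the group $P$.}
For $\ell\in P$, take pairwise disjoint menus of sizes $b_{\ell,1},\dots,b_{\ell,T_\ell}$. The boxes $B_{t_P}\subset\cA_P$ are then pairwise disjoint, and $\prod_{t_P}|B_{t_P}|=e^{T_P\Gamma_P}$.

For each $t_P$, choose a plan $c^{t_P}\in\cC(B_Q)$ and a map $f^{t_P}:\cA_Q\to B_{t_P}$. In the set $B_{t_P}\times\cA_Q$, place the points $(f^{t_P}(a_Q),a_Q)$ above all others, and rank them by an order that produces $c^{t_P}$. These sets are disjoint as $t_P$ varies, so one order on $\cA$ realizes all the choices. Its plan is
\[
(t_P,t_Q)\longmapsto\big(f^{t_P}(c^{t_P}(t_Q)),\,c^{t_P}(t_Q)\big).
\]
Every singleton of $\cA_Q$ is a box of $B_Q$, so $c^{t_P}$ is onto. The plan therefore determines all the $c^{t_P}$ and $f^{t_P}$. With \eqref{eq:lowQ}, this gives
\[
\log N\ge T_P\log|\cC(B_Q)|+A_QT_P\Gamma_P\ge K\big(\Gamma-O(\sqrt L)\big).
\]

\subsubsection{A dimension count}
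For a subspace $F\subset\mathbb R^p$ and $i\in J\subset[p]$, let $\phi_F(i,J)=1$ if some $f\in F$ satisfies $i\in\operatorname{supp}f\subset J$, and let $\phi_F(i,J)=0$ otherwise.

\begin{lemma}\label{lem:dimension}
Fix an order on $X=\prod_{\ell=1}^r[p_\ell]$, subspaces $F_\ell\subset\mathbb R^{p_\ell}$, weights $\alpha_\ell\in[0,1]$ and $\xi>0$. At most $e^{-2\xi^2r}|X|$ points $x$ top a box $J$ such that
\[
\sum_\ell\alpha_\ell\Big(\phi_{F_\ell}(x_\ell,J_\ell)-\frac{\dim F_\ell}{p_\ell}\Big)\ge\xi r .
\]
\end{lemma}

\begin{proof}
For each such $x$, fix such a box $J$. If $\phi_{F_\ell}(x_\ell,J_\ell)=1$, choose $f_\ell\in F_\ell$ with $x_\ell\in\operatorname{supp}f_\ell\subset J_\ell$. Otherwise let $f_\ell$ be the indicator of $x_\ell$. The function $f^x=\bigotimes_\ell f_\ell$ on $X$ is supported in $J$ and does not vanish at $x$. So the largest point of its support is $x$, and the functions $f^x$ are linearly independent.

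For each $\ell$, take a basis $(\psi_{\ell,i})_{i\in[p_\ell]}$ of $\mathbb R^{p_\ell}$ whose first $\dim F_\ell$ vectors span $F_\ell$. Every $f^x$ lies in the span of the tensors $\bigotimes_\ell\psi_{\ell,i_\ell}$ for which
\[
\sum_\ell\alpha_\ell\Big(\one_{\{i_\ell\le\dim F_\ell\}}-\frac{\dim F_\ell}{p_\ell}\Big)\ge\xi r .
\]
By Hoeffding's inequality, there are at most $e^{-2\xi^2r}|X|$ such tensors.
\end{proof}

\subsubsection{Containers for the topped boxes}
Let $X=\prod_{\ell=1}^L[p_\ell]$. For each $\ell$, fix a list of $q_\ell$ subsets of $[p_\ell]$, possibly empty or repeated. For $i\in J\subset[p_\ell]$, let $\deg_\ell(i,J)$ be the number of members $E$ of this list with $i\in E\subset J$.

\begin{lemma}\label{lem:containers}
Let $\delta\in(0,1)$, and let $L$ be large enough in terms of $D$ and $\delta$. To each order on $X$, one can associate a set $X_0\subset X$ with $|X_0|\le\delta|X|$ and, for each $x\notin X_0$, a family $\cJ_x$ of at most $e^{\delta L}$ boxes containing $x$, such that:
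\begin{enumerate}
\item[(i)] every box topped by $x$ is contained in a member of $\cJ_x$;
\item[(ii)] every $J\in\cJ_x$ satisfies $\prod_\ell\min\{\deg_\ell(x_\ell,J_\ell),\kappa_\ell(|J_\ell|)\}\le e^{\Gamma+2\delta L}$;
\item[(iii)] the data $(X_0,(\cJ_x)_x)$ take at most $e^{\delta L|X|}$ values as the order varies.
\end{enumerate}
\end{lemma}

We use the following theorem of Erd\H os \cite{Er}. For all integers $r,R\ge2$ and all $c>0$, if $n$ is large enough, every $r$-uniform hypergraph with $n$ vertices and at least $cn^r$ edges has $r$ disjoint sets of $R$ vertices such that every choice of one vertex from each set is an edge.

\begin{proof}
\emph{Step 1: a multiplier for \eqref{eq:gamma}.} In the first two steps, we fix $\ell$ and omit it from the notation. For $\beta\ge0$ and $i\in[p]$, let
\[
\chi(i)=\max_{b\in[\kappa(i)]}(\log b-\beta b).
\]
We claim that $\beta\in[0,1]$ can be chosen so that
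\begin{equation}\label{eq:dual}
\beta q+\sum_{i=1}^p\chi(i)\le p\gamma .
\end{equation}
If $\sum_i\kappa(i)\le q$, take $\beta=0$ and $b_i=\kappa(i)$. Otherwise, since $p\le q$, there is an integer $h\ge1$ with
\[
\sum_i\min(\kappa(i),h)\le q<\sum_i\min(\kappa(i),h+1).
\]
Take $\beta=\log(1+1/h)$, and choose $b_i\in\{\min(\kappa(i),h),\min(\kappa(i),h+1)\}$ with sum $q$. The sequence $\log b-\beta b$ is concave and is maximal at $h$ and $h+1$. In both cases, each $b_i$ attains $\chi(i)$ and $\beta q=\beta\sum_ib_i$. The left-hand side of \eqref{eq:dual} is thus $\sum_i\log b_i\le p\gamma$.

Define $g(i,J)=\beta\deg(i,J)+\chi(|J|)$. Then
\begin{equation}\label{eq:cost}
\min\{\deg(i,J),\kappa(|J|)\}\le e^{g(i,J)} .
\end{equation}
Indeed, if the minimum is $b\ge1$, then $\log b\le\chi(|J|)+\beta b\le g(i,J)$.

\emph{Step 2: bounding $g$ by subspaces.} Consider the following pairs $(\alpha,F)$ of a weight and a subspace of $\mathbb R^p$.
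\begin{itemize}
\item For each member $E$ of the list, take $\alpha=\beta$ and let $F$ be spanned by the indicator of $E$. Then $\dim F\le1$, and $\phi_F(i,J)=1$ when $i\in E\subset J$.
\item For each $j\in\{2,\dots,p\}$, take $\alpha=\chi(j)-\chi(j-1)$ and let $F$ consist of the polynomial functions of degree at most $p-j$ on $[p]$. Then $\dim F=p-j+1$. When $|J|\ge j$, the polynomial $y\mapsto\prod_{z\in[p]\setminus J}(y-z)$ shows that $\phi_F(i,J)=1$.
\end{itemize}
All weights lie in $[0,1]$, because $\kappa(j)-\kappa(j-1)\in\{0,1\}$ and the increments of $\log b-\beta b$ are at most $\log2$. Adding pairs of weight zero, we may assume that there are exactly $2D$ pairs. By construction and \eqref{eq:dual},
\begin{align*}
g(i,J)&\le\chi(1)+\sum_{(\alpha,F)}\alpha\,\phi_F(i,J),\\
\chi(1)+\sum_{(\alpha,F)}\alpha\frac{\dim F}p&\le\frac1p\Big(\beta q+\sum_{j=1}^p\chi(j)\Big)\le\gamma .
\end{align*}
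Consequently,
\begin{equation}\label{eq:centered}
g(i,J)-\gamma\le\sum_{(\alpha,F)}\alpha\Big(\phi_F(i,J)-\frac{\dim F}p\Big)\le2D .
\end{equation}

\emph{Step 3: the exceptional set.} For a box $J\ni x$ and $I\subset[L]$, put
\[
G_I(x,J)=\sum_{\ell\in I}\big(g_\ell(x_\ell,J_\ell)-\gamma_\ell\big).
\]
Fix $r\ge2$ such that $2D\exp(-\delta^2r/(2D^2))\le\delta^2/(4D)$. Call a set $I$ of size $r$ \emph{bad} for $x$ if $x$ tops a box $J$ with $J_\ell=\{x_\ell\}$ for $\ell\notin I$ and $G_I(x,J)>\delta r$.

Fix $I$ and the coordinates outside $I$, and number the $2D$ pairs of each coordinate. If $G_I(x,J)>\delta r$, then by \eqref{eq:centered} the pairs with one of these numbers contribute at least $\delta r/(2D)$ in total. Lemma~\ref{lem:dimension} and a union bound show that $I$ is bad for a proportion at most $\delta^2/(4D)$ of the points. Let $X_0$ be the set of points for which the proportion of bad sets exceeds $\delta/(4D)$. By Markov's inequality, $|X_0|\le\delta|X|$.

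\emph{Step 4: the families $\cJ_x$.} Fix $x\notin X_0$. Call a box $J\ni x$ \emph{heavy} if $G_{[L]}(x,J)>2\delta L$. For a heavy box and a uniform set $I$ of size $r$, the variable $G_I(x,J)$ has mean above $2\delta r$ and is at most $2Dr$. It therefore exceeds $\delta r$ with probability at least $\delta/(2D)$. Hence at least $\frac\delta{4D}\binom Lr$ sets $I$ satisfy $G_I(x,J)>\delta r$ without being bad. For each of them, some $y\in J$ agrees with $x$ outside $I$ and beats $x$.

Call the pairs $(\ell,i)$ with $i\in J_\ell$ the \emph{vertices} of $J$. There are between $L$ and $DL$ of them. Take as edges the sets $\{(\ell,y_\ell):\ell\in I\}$, where $|I|=r$ and $y\in J$ agrees with $x$ outside $I$ and beats $x$. We have just found at least $\frac\delta{4D}\binom Lr$ edges. Fix an integer $R\ge\max(2,D\log r/\delta)$. For large $L$, the theorem of Erd\H os gives disjoint sets $U_1,\dots,U_r$ of $R$ vertices, all of whose transversals are edges.

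If $J'\subset J$ is a box topped by $x$, its vertex set contains no edge, since the corresponding point $y$ would lie in $J'$. So it misses some $U_i$ entirely, and this $U_i$ contains none of the vertices $(\ell,x_\ell)$. Define the \emph{children} of $J$ by deleting from $J$ one set $U_i$ that contains none of these vertices. There are at most $r$ children, each contains $x$, and every box in $J$ topped by $x$ lies in one of them.

Start from $J=X$ and replace heavy boxes by their children until none is heavy. Let $\cJ_x$ be the resulting family. Each step deletes $R$ vertices, so $|\cJ_x|\le r^{DL/R}\le e^{\delta L}$. Property (i) holds by construction, and (ii) follows from \eqref{eq:cost}.

Finally, make all choices of the sets $U_i$ by a fixed rule depending only on the hypergraph. The whole construction then uses only comparisons between points at Hamming distance at most $r$. A Hamming ball of radius $r$ has at most $(DL)^r$ points. By the last bound of Lemma~\ref{lem:score}, these comparisons have at most $(DL)^{r|X|}$ outcomes. This gives (iii) for large $L$.
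\end{proof}

\subsubsection{Upper bound}
We first show that, if $P$ or $Q$ is empty and $L$ is large in terms of $D$ and $\delta$, then every menu system satisfies
\begin{equation}\label{eq:pure}
\log|\cC(B)|\le K\big(\Gamma+(4+\log D)\delta L+2\big).
\end{equation}

\paragraph{More types than actions.}
Assume that $P$ is empty, so that $K=A$. Apply Lemma~\ref{lem:containers} to $X=\cA$, with the lists $(B_{\ell,\tau})_{\tau\in\cT_\ell}$. Fix the data $(X_0,(\cJ_x)_x)$. We count the plans produced by orders with these data.

For $x\notin X_0$, $J\in\cJ_x$ and each $\ell$, choose by a fixed rule the shorter of the two lists
\[
\big(B_{\ell,\tau}:\ x_\ell\in B_{\ell,\tau}\subset J_\ell\big)\qquad\text{and}\qquad\big(\{x_\ell,i\}:\ i\in J_\ell\big).
\]
Call \emph{tests} the boxes formed by taking one set from each chosen list. Since $\kappa_\ell(|J_\ell|)=|J_\ell|$, property (ii) shows that there are at most $Ae^{\Gamma+3\delta L}$ tests in all.

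We claim that the plan is determined by the tops of the tests and by the restriction of the order to $X_0$. Suppose that $x\notin X_0$ tops $B_t$. Then $B_t\subset J$ for some $J\in\cJ_x$. Whichever list was chosen, $B_{\ell,t_\ell}$ is a union of members of that list, and they all contain $x_\ell$. So $B_t$ is a union of tests topped by $x$. Conversely, a union of tests topped by $x$ is topped by $x$. We can thus recognize the boxes $B_t$ whose top is outside $X_0$, and identify that top. Every other $B_t$ is topped by $\max(B_t\cap X_0)$. This proves the claim.

By Lemma~\ref{lem:score}, the tops of the tests have at most $\exp(A(\Gamma+3\delta L+2))$ possible values. There are at most $A^{\delta A}\le D^{\delta LA}$ orders on $X_0$. Multiplying by the bound in (iii) gives \eqref{eq:pure}.

\paragraph{At least as many actions as types.}
Assume that $Q$ is empty, so that $K=T$. We exchange the roles of actions and types. Take $X=\cT$, with the lists
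\[
E_{\ell,a}=\{\tau\in\cT_\ell:a\in B_{\ell,\tau}\},\qquad a\in\cA_\ell .
\]
For a profile $a\in\cA$, let $E_a=\prod_\ell E_{\ell,a_\ell}=\{t:a\in B_t\}$.

Let an order $\prec$ on $\cA$ produce the plan $c$. Order $\cT$ so that $t$ is below $t'$ whenever $c(t)\succ c(t')$. If $a$ is in the range of $c$, then $E_a$ contains $c^{-1}(a)$, and every $t\in E_a$ satisfies $c(t)\succeq a$. So the top of $E_a$ lies in $c^{-1}(a)$. In particular, distinct profiles in the range give distinct tops. The range of $c$ can therefore be described by naming, for each $x\in\cT$, either nothing or one profile $a$ such that $x$ tops $E_a$.

Fix the data given by Lemma~\ref{lem:containers} for this order on $\cT$. For $J\in\cJ_x$, exactly $\prod_\ell\deg_\ell(x_\ell,J_\ell)$ profiles $a$ satisfy $x\in E_a\subset J$. Here $\deg_\ell\le A_\ell=\kappa_\ell$. By (i) and (ii), there are at most $2e^{\Gamma+3\delta L}$ options for each $x\notin X_0$. There are at most $2D^L$ options for each $x\in X_0$. Once the range is known, the multiplicities $|c^{-1}(a)|$ form a composition of $T$, which leaves at most $2^T$ possibilities. They determine $c$ by Lemma~\ref{lem:score}. Together with (iii), this gives \eqref{eq:pure}.

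\paragraph{The general case.}
Fix $B$ and an order on $\cA_P\times\cA_Q$. For each $a_Q$, the restriction of the order to $\cA_P\times\{a_Q\}$ produces a plan $c^{a_Q}\in\cC(B_P)$. For each $t_P$, order $\cA_Q$ by comparing the profiles $(c^{a_Q}(t_P),a_Q)$. This produces a plan $c^{t_P}\in\cC(B_Q)$. The top of $B_{t_P}\times B_{t_Q}$ is $(c^{a_Q}(t_P),a_Q)$ with $a_Q=c^{t_P}(t_Q)$. Hence
\[
\log N\le A_Q\log N_P+T_P\log N_Q .
\]
Inequality \eqref{eq:pure} holds for groups of every size if the constant $2$ is replaced by some $C=C(D,\delta)$, since only finitely many formats were excluded. Applying it to both groups gives
\[
\log N\le K\big(\Gamma+(4+\log D)\delta L+2C\big).
\]
As $\delta$ is arbitrary, the proof of Theorem~\ref{thm:main} is complete.

\subsection{Proof of Theorem \ref{thm:assumption}}
Let $M=\prod_\ell A_\ell^{T_\ell}$. Under Assumption~\ref{asm}, the action $a_t^\star(\nu)_\ell$ is the only element of $\cA^\star_{\ell,t_\ell}(\tilde\nu)$. So the plan $t\mapsto a_t^\star(\nu)$ is separable, and merging gives $V_M=V$.

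Conversely, let $\cA_\ell=[A_\ell]$, and take as states the $M$ separable plans $s=(s_{\ell,\tau})$. Let $\mu$ and $\eta$ be uniform. For $\zeta\ge0$, define
\[
v(s,a)=\frac{\sum_\ell a_\ell}{\sum_\ell A_\ell},\qquad u_{\ell,\tau}(s,a)=\zeta\one_{\{a=s_{\ell,\tau}\}}-\one_{\{a>s_{\ell,\tau}\}} .
\]
For every $\zeta$, full revelation has the value $\bar V=\sum_s\mu(s)w(s,s)$.

When $\zeta=0$, action $1$ always gives utility $0$. A plan $c$ admissible at $\nu$ thus satisfies $c(t)\le s(t)$ coordinatewise, for all $t$ and all $s$ in the support of $\nu$. For such $s$, we have $w(s,c)\le w(s,s)$, with equality only if $c=s$. Hence $V_{M-1}<\bar V$. By upper semicontinuity, this remains true for small $\zeta>0$.

For $\zeta>0$, Assumption~\ref{asm} holds. Indeed, $v$ is strictly increasing in each coordinate, so each type plays its largest admissible action. The resulting plan is a separable plan $s$, and it is the only plan admissible at the Dirac mass at $s$.

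When $L=1$, we have $M=A^T$, which is also an upper bound for $M^\star$.

\subsection{Proof of Theorem \ref{thm:gap}}
\subsubsection{Regularized receivers follow separable plans}
We first show that every instance satisfies
\begin{equation}\label{eq:sep}
\limsup_{\varepsilon\to0}V^\varepsilon\le\Vsep .
\end{equation}
The argument is that of \cite[Lemma 4]{DG}, keeping track of separability. Take a sequence $\varepsilon\to0$ realizing the upper limit, and optimal signals with $|\cS|+1$ messages. Along a subsequence, the vectors $\nu_m^\varepsilon$ converge to some $\nu_m$, and the mixed action of each type $(\ell,\tau)$ after each message $m$ converges to some $\theta_{\ell,\tau,m}$. If $\nu_m\ne0$, formula \eqref{eq:logit} shows that $\theta_{\ell,\tau,m}$ is supported in $\cA^\star_{\ell,\tau}(\nu_m)$. If $\nu_m=0$, this holds trivially.

Draw one action from each $\theta_{\ell,\tau,m}$, independently. This gives random separable plans $c_m$, admissible at $\nu_m$. The limit of the values is $\mathbb E\sum_mw(\nu_m,c_m)\le\Vsep$, which proves \eqref{eq:sep}.

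\subsubsection{The instance}
Choose $j$ with $2/j<\delta/2$ and $2^{(1-j)/2}<\delta/2$. Let $\cA_\ell=\cT_\ell=\{0,1\}$. We use a flat instance. Each of the first $L-j$ receivers has the menu $\{\tau\}$ when his type is $\tau$. Each of the last $j$ has the menu $\{0,1\}$ for both types. Let $Y=\{0,1\}^{L-j}$. The states are all maps $s:Y\to\{0,1\}^j$, the distributions $\mu$ and $\eta$ are uniform, and
\[
v\big(s,(y,z)\big)=\one_{\{z=s(y)\}},\qquad y\in Y,\ z\in\{0,1\}^j .
\]
The profile $y$ played by the first group equals its type profile, so it is uniform and independent of the state and the message. Full revelation gives $V=1$.

Under separable plans, $y$ is independent of the pair $(s,z)$. Put $f_z(s)=|s^{-1}(z)|/|Y|$. The sum $\sum_z\mathbb Ef_z(s)^2$ is the probability that $s$ takes the same value at two independent uniform points of $Y$. Since $L\ge2j$,
\[
\Vsep\le\mathbb E\max_zf_z(s)\le\Big(\sum_z\mathbb Ef_z(s)^2\Big)^{1/2}\le\big(2^{-j}+|Y|^{-1}\big)^{1/2}<\delta/2 .
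\]

Now take a signal with $M=2^{|Y|}$ messages, and condition on the types of the last $j$ receivers. The message $m$ then determines a guess of $s(y)$ for each $y\in Y$. Let $\rho_y$ be the probability that this guess is correct. With entropies in bits, Fano's inequality gives
\[
j|Y|=H(s)\le\log_2M+\sum_{y\in Y}H\big(s(y)\mid m\big)\le|Y|+\sum_{y\in Y}\big(1+(1-\rho_y)j\big).
\]
So the average of the $\rho_y$ is at most $2/j$, and $V_M<\delta/2$.

We apply Lemma~\ref{lem:open} with $\delta/2$ in place of $\delta$, and then \eqref{eq:sep} to each instance of the resulting open set. Since $V_M$ is nondecreasing in $M$, this proves the theorem.

\end{document}
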